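# Timestepping for nonlinear equations with rough preconditioners: convergence and sharp cost bounds in high dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the solution of $f(x)=0$ by timestepping for $\dot x=M(x)f(x)$, under the one-point dissipativity condition of Kramer and Mattheij on a ball around the zero. A corrected, linearly implicit form of their mixed Euler method is shown to converge from every interior point of this ball, given bounds for the initial error and the problem constants. The number of steps depends on the variation of the Jacobian but not on its norm, and the bounded preconditioner $M$ may be discontinuous. For arbitrary concave moduli of continuity we determine, up to an absolute factor, how many evaluations are needed in high dimension to halve the error. Our method attains this number, and no deterministic or randomized method does better.

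## §1 Introduction

Consider a system of $n$ nonlinear equations

$$f(x^*)=0, \tag{1.1}$$

with Jacobian $J$, for which the available estimate $x_0$ is too poor for Newton's method. One may then look for a matrix function $M(x)$, the preconditioner, that makes $x^*$ an attracting rest point of

$$\dot x=M(x)f(x),\qquad x(0)=x_0. \tag{1.2}$$

To integrate (1.2), Kramer and Mattheij [8] proposed the mixed Euler method

$$x_{i+1}=x_i+h_iM(x_i)f(x_{i+1}). \tag{1.3}$$

Their convergence theorem [8, Th. 4.2] uses the inequality

$$\langle x-x^*,M(x)f(x)\rangle\le-\alpha\|x-x^*\|^2,\qquad \alpha>0, \tag{1.4}$$

on a ball $D$ around $x^*$, together with a bound $C_J$ for $\|J\|$ and a Lipschitz constant $L_M$ for $M$. If $x_i,x_{i+1}\in D$ and

$$b:=1+h_i\big(\alpha-C_JL_M\|x_{i+1}-x_i\|\big)>1,$$

it shows that the error is reduced by at least the factor $b$. Only steps shorter than $\alpha/(C_JL_M)$ are covered. Halving an error $R$ in this way takes at least $C_JL_MR/(2\alpha)$ nonlinear solves, so the theorem deteriorates with the stiffness of $f$. It says nothing if $M$ is discontinuous.

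Later work treats the right-hand side $F=-Mf$ as a single smooth function. Kelley and Keyes [7] proved convergence of linearly implicit timestepping for a sufficiently small first step. Monteiro and Svaiter [11] obtained complexity bounds for monotone $F$ by following a linearly implicit step with an extragradient correction. The optimal rates in the monotone case have recently been settled (see [6], [13]). In this literature (1.4) is called the strong Minty condition, and Lin and Jordan [9] analyse higher order methods under conditions of this type.

The closest result known to us is that of Agafonov et al. [1], who allow an error $\Delta$ in the derivative of $F$. For $\alpha$-strongly monotone $F$ whose derivative has Lipschitz constant $L$, they halve the error in $O\big(1+(LR/\alpha)^{2/3}+\Delta/\alpha\big)$ steps. They also give residual bounds under the Minty condition. If $-MJ$ serves as the approximate derivative, then $\Delta$ is in general of order $L_M\sup\|f\|$, which brings back $C_JL_MR$.

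We show that neither $C_J$ nor the continuity of $M$ is needed. Let (1.4) hold on the ball of radius $2R$ around $x^*$, where $R$ bounds the initial error. On this ball let $\|M\|\le C_M$ and let $J$ have Lipschitz constant $L_J$. Given these constants, our method halves the error bound in $O(N)$ linearly implicit steps, where

$$N=1+\Big(\frac{C_ML_JR}{\alpha}\Big)^{2/3}+\min\Big\{\frac{L_ML_JR^2}{\alpha},\ \Big(\frac{C_ML_JR}{\alpha}\Big)^2\Big\}, \tag{1.5}$$

and $L_M=\infty$ is allowed. It reaches accuracy $\varepsilon$ in $O(N+\log\log(R/\varepsilon))$ steps. Conversely, if $C_ML_JR\ge\alpha$, $\varepsilon/R$ is small and $n$ is at least a constant times $N\log N$, then every method needs this many evaluations, up to a constant factor. The upper and lower bounds for halving the error are proved for arbitrary concave moduli of continuity of $M$ and $J$.

The assumptions are collected in §2, where we also show that the dependence on $C_JL_M$ is real for the unmodified scheme (1.3). The corrected method is introduced in §3 and its convergence is proved in §4. The lower bounds follow in §5.

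## §2 Conditions on the problem and the preconditioner

We use the Euclidean norm and the induced matrix norm, and $B(x,r)$ is a closed ball. Let $D$ be a ball containing $x^*$, let $f\in C^1(D\to\mathbb R^n)$ and $f(x^*)=0$. We assume that for all $x,y\in D$

$$\langle x-x^*,M(x)f(x)\rangle\le-\alpha\|x-x^*\|^2, \tag{2.1}$$

$$\|M(x)\|\le C_M,\qquad \|M(x)-M(y)\|\le m(\|x-y\|),\qquad \|J(x)-J(y)\|\le\eta(\|x-y\|). \tag{2.2}$$

The moduli $m$ and $\eta$ are nonnegative, nondecreasing and concave on $[0,\infty)$, and $m\le 2C_M$. They need not vanish at $0$. Thus $m\equiv2C_M$ admits every preconditioner bounded by $C_M$, and $\eta\equiv2C_J$ admits every Jacobian bounded by $C_J$. Integrating along a segment gives

$$\|f(y)-f(x)-J(x)(y-x)\|\le\|y-x\|\,\eta(\|y-x\|). \tag{2.3}$$

For $R>0$ and $0<\tau\le1$ define

$$\Gamma(R,\tau):=\tau\,m(\tau R)\,\eta(R)+C_M\,\tau^2\,\eta(\tau R), \tag{2.4a}$$

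$$\tau(R):=\max\{\tau\in(0,1]:\Gamma(R,\tau)\le\alpha\},\qquad N(R):=\tau(R)^{-2}. \tag{2.4b}$$

The function $\Gamma$ is continuous, nondecreasing in both arguments, and tends to $0$ as $\tau\to0$. Hence $N(R)\ge1$ is well defined and nondecreasing in $R$. It will turn out to be the cost of halving the error. For the usual constants it can be written down explicitly.

**2.5 Property**

Let $m(t)=\min(L_Mt,2C_M)$, $\eta(t)=\min(L_Jt,2C_J)$ and $S:=\min(C_J,L_JR)$. The constant $L_M$ and one of $C_J,L_J$ may be infinite, in which case the corresponding entries of the minima are omitted. Then $N(R)$ lies between two absolute multiples of

$$1+\min\Big\{\frac{L_MSR}{\alpha},\Big(\frac{C_MS}{\alpha}\Big)^2\Big\}+\min\Big\{\frac{C_MC_J}{\alpha},\Big(\frac{C_ML_JR}{\alpha}\Big)^{2/3}\Big\}.$$

**Proof**

The two terms of $\Gamma$ are $\eta(R)\min(L_MR\tau^2,2C_M\tau)$ and $C_M\min(L_JR\tau^3,2C_J\tau^2)$. They take the value $\alpha$ at $\tau_1$ and $\tau_2$ respectively (possibly infinite), where

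$$\tau_1^{-2}=\min\Big\{\frac{L_MR\,\eta(R)}{\alpha},\Big(\frac{2C_M\eta(R)}{\alpha}\Big)^2\Big\},\qquad \tau_2^{-2}=\min\Big\{\frac{2C_MC_J}{\alpha},\Big(\frac{C_ML_JR}{\alpha}\Big)^{2/3}\Big\}.$$

Halving $\tau$ at least halves each term, so $\min(1,\tau_1/2,\tau_2/2)\le\tau(R)\le\min(1,\tau_1,\tau_2)$. Finally $S\le\eta(R)\le2S$. □

For $C_J=\infty$ this is (1.5). If $f(x)=Bx+g(x)$, where $B$ is for instance a discretized differential operator, then $\eta$ depends on $g$ only. For given $\alpha$, $C_M$ and $m$, the number $N(R)$ is then independent of $B$.

In [8] the stepsize restriction disappears within the distance $\alpha/(C_JL_M)$ of $x^*$. Under (2.1) and (2.2) alone this radius cannot be enlarged for the scheme (1.3), even if $f$ is linear.

**2.6 Example**

Let $x=(\xi_1,\xi_2)^T$, $K\ge1$, $L>0$ and

$$f(x)=\begin{pmatrix}\xi_1\\K\xi_2\end{pmatrix},\qquad M(x)=\begin{pmatrix}-1&-L\xi_2\\0&-K^{-1}+L\xi_1\end{pmatrix}.$$

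Then $\langle x,M(x)f(x)\rangle=-\|x\|^2$, so $\alpha=1$, $C_J=K$ and $L_M=L$. The second component of $y=x+hM(x)f(y)$ reads

$$(1+h-hKL\xi_1)\,y_2=\xi_2 .$$

If $\xi_1>1/(KL)=\alpha/(C_JL_M)$ and $\xi_2\ne0$, there is no solution for $h=1/(KL\xi_1-1)$. On the other hand we may take $\eta\equiv0$, so $N(R)=1$ for all $K$. □

## §3 The corrected mixed Euler method

A step from $x$ has two parameters, a length $\sigma>0$ and a number $\theta\in[0,1/(2\alpha)]$. It is given by

$$A=M(x)-2\theta\,m(\sigma)^2J(x)^T, \tag{3.1a}$$

$$(1-2\alpha\theta)\,s=\theta Ar,\qquad r=f(x)+J(x)s, \tag{3.1b}$$

$$y=x+s,\qquad x^+=y+\theta\big(M(y)f(y)-M(x)r\big). \tag{3.1c}$$

The corresponding time step is $h=\theta/(1-2\alpha\theta)\in[0,\infty]$. Equation (3.1b) is linear in $s$. It is the first Newton step for the mixed Euler equation $y=x+hAf(y)$. Formula (3.1c) is an extragradient correction as in [11], with the weight $1/(1+2\alpha h)$ used by Jiang and Mokhtari [5].

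The term with $J^T$ in (3.1a) adds a descent direction for $\|f\|^2$. Terms of this kind have been used to stabilize the dynamics of games [10]. The new point here is its weight $2\theta m(\sigma)^2$. This weight cancels the error caused by freezing $M$, which is proportional to the residual and is the source of $C_J$ in [8].

We do not assume that $M(x)J(x)$ is dissipative, so the system (3.1b) may be singular for some $\theta$. Nevertheless a suitable step always exists.

**3.2 Lemma**

Let $\sigma>0$ and $0<\Theta\le1/(2\alpha)$. There are $\theta\in[0,\Theta]$ and a solution $s$ of (3.1b) with $\|s\|\le\sigma$, such that $\theta=\Theta$ or $\|s\|=\sigma$.

**Proof**

Write (3.1b) as $Q(\theta)s=\theta Af(x)$ with $Q(\theta)=(1-2\alpha\theta)I-\theta AJ(x)$. The entries of $Q$ and $A$ are polynomials in $\theta$, and $Q(0)=I$. Hence $s(\theta)=\theta Q(\theta)^{-1}Af(x)$ is a rational function with $s(0)=0$. At a removable singularity its continuous extension still solves (3.1b), and at a pole $\|s(\theta)\|\to\infty$. Take the first $\theta\in[0,\Theta]$ with $\|s(\theta)\|=\sigma$. If there is none, then $[0,\Theta]$ contains no pole and we take $\theta=\Theta$. □

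The search for $\theta$ uses only $f(x)$, $J(x)$ and $M(x)$. A complete step therefore evaluates the problem at two points, $x$ and $y$.

Now let $D=B(x^*,\rho)$ and $\|x_0-x^*\|\le R_0<\rho$. The process carries an error bound $R_i$ along with $x_i$. As long as $R_i>0$ we put

$$\tau_i=\min\Big\{\tau(R_i),\frac{\rho-R_i}{R_i}\Big\},\qquad\sigma_i=\tau_iR_i,\qquad\Theta_i=\frac{\tau_i^2}{2\alpha}. \tag{3.3a}$$

We choose $\theta$ and $s$ by Lemma 3.2 with $x=x_i$, $\sigma=\sigma_i$, $\Theta=\Theta_i$, and set

$$x_{i+1}=x^+,\qquad R_{i+1}^2=R_i^2\Big(1-\tau_i^2+\frac{\tau_i^2\,\Gamma(R_i,\tau_i)^2}{2\alpha^2}\Big). \tag{3.3b}$$

The process stops if $R_{i+1}=0$. Its input consists of $x_0$, $R_0$, $\rho$ and the quantities $\alpha,C_M,m,\eta$.

## §4 Convergence of the corrected process

We begin with an estimate for one step. It takes the place of [8, Th. 4.2] and applies to every time step $h$, including $h=\infty$.

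**4.1 Theorem** (one step)

Let (2.1) and (2.2) hold on $D$. Let $x\in D$ with $\|x-x^*\|\le R$, and let $\theta\in[0,1/(2\alpha)]$. Suppose that $s$ solves (3.1b), with $\|s\|\le\sigma$ and $x+s\in D$. Then

$$\|x^+-x^*\|^2\le(1-2\alpha\theta)\big(\|x-x^*\|^2-\|s\|^2\big)+2\theta^2E^2,$$

where $1-2\alpha\theta=1/(1+2\alpha h)$ and

$$E:=m(\sigma)\,R\,\eta(R)+C_M\,\sigma\,\eta(\sigma).$$

**Proof**

Translate so that $x^*=0$. Write $J=J(x)$, $\bar m=m(\sigma)$ and $d=M(y)f(y)-M(x)r$. By (3.1a,b),

$$\theta M(x)r=(1-2\alpha\theta)s+2\theta^2\bar m^2J^Tr .$$

Using (2.1) at $y$ and the identity $2\langle s,y\rangle=\|y\|^2+\|s\|^2-\|x\|^2$, we obtain

$$2\theta\langle d,y\rangle\le-2\alpha\theta\|y\|^2-(1-2\alpha\theta)\big(\|y\|^2+\|s\|^2-\|x\|^2\big)-4\theta^2\bar m^2\langle r,Jy\rangle .$$

Insert this in $\|x^+\|^2=\|y\|^2+2\theta\langle d,y\rangle+\theta^2\|d\|^2$. The terms with $\|y\|^2$ cancel, and

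$$\|x^+\|^2\le(1-2\alpha\theta)\big(\|x\|^2-\|s\|^2\big)+\theta^2\big(\|d\|^2-4\bar m^2\langle r,Jy\rangle\big). \tag{1}$$

Put $v=f(x)-Jx$. Then $Jy=r-v$, and (2.3) for the points $x$ and $x^*$ gives $\|v\|\le R\eta(R)$. So

$$-4\langle r,Jy\rangle=-4\|r\|^2+4\langle r,v\rangle\le-2\|r\|^2+2R^2\eta(R)^2. \tag{2}$$

Moreover $d=(M(y)-M(x))r+M(y)(f(y)-r)$. By (2.2) and (2.3),

$$\|d\|^2\le2\bar m^2\|r\|^2+2C_M^2\sigma^2\eta(\sigma)^2. \tag{3}$$

When (2) and (3) are substituted in (1), the terms with $\|r\|^2$ cancel. What remains in the last bracket of (1) is at most $2\bar m^2R^2\eta(R)^2+2C_M^2\sigma^2\eta(\sigma)^2\le2E^2$. □

**4.2 Theorem** (convergence from every interior point of $D$)

Let (2.1) and (2.2) hold on $D=B(x^*,\rho)$ and let $\|x_0-x^*\|\le R_0<\rho$. Then the process (3.3) is well defined and evaluates $f$, $J$ and $M$ only in $D$. Furthermore:

**a** For all $i$,
$$\|x_i-x^*\|\le R_i,\qquad R_{i+1}^2\le\big(1-\tfrac12\tau_i^2\big)R_i^2,\qquad\tau_i\ge\tau_0>0 .$$
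In particular the process stops at $x^*$ or converges to $x^*$.

**b** Call step $i$ *shortened* if $\tau_i<\tau(R_i)$. There are at most $5R_0/(\rho-R_0)$ shortened steps, and none if $\rho\ge2R_0$. For every $R>0$, at most $4N(R)$ of the other steps have $R/2<R_i\le R$.

**c** If $\eta(t)\to0$ as $t\to0$ and the process does not stop, then for all large $i$
$$R_{i+1}\le\frac{3C_M\,\eta(R_i)}{\sqrt2\,\alpha}\,R_i .$$
So the error bounds converge superlinearly, also for discontinuous $M$.

**Proof**

**a** Suppose that $\|x_i-x^*\|\le R_i<\rho$. Then $\|y-x^*\|\le R_i+\sigma_i\le\rho$, so Theorem 4.1 applies. With $\Gamma_i=\Gamma(R_i,\tau_i)\le\alpha$ we have $E=R_i\Gamma_i/\tau_i$, whence

$$2\theta^2E^2\le2\Theta_i^2E^2=\frac{R_i^2\tau_i^2\Gamma_i^2}{2\alpha^2}.$$

If $\theta=\Theta_i$, then $1-2\alpha\theta=1-\tau_i^2$. If $\|s\|=\sigma_i$, then $R_i^2-\|s\|^2=(1-\tau_i^2)R_i^2$. In both cases the first term in Theorem 4.1 is at most $(1-\tau_i^2)R_i^2$. This proves $\|x_{i+1}-x^*\|\le R_{i+1}$.

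The contraction of $R_i$ follows from $\Gamma_i\le\alpha$. Both entries of the minimum in (3.3a) are nonincreasing functions of $R_i$, so $\tau_i\ge\tau_0$.

**b** Let $d_i=\rho-R_i$, which increases with $i$. In a shortened step $\sigma_i=d_i<R_i\le R_0$. This is impossible if $\rho\ge2R_0$. In general, part **a** gives for such a step

$$d_{i+1}-d_i\ge\frac{R_i^2-R_{i+1}^2}{2R_i}\ge\frac{d_i^2}{4R_0},\qquad\text{hence}\qquad\frac1{d_{i+1}}\le\frac1{d_i}-\frac1{4R_0+d_i}\le\frac1{d_i}-\frac1{5R_0}.$$

So there are at most $5R_0/d_0$ shortened steps.

Any other step with $R_i\le R$ multiplies $R_i^2$ by at most $1-1/(2N(R))$. If $k$ such steps start above $R/2$, then $\exp\big(-(k-1)/(2N(R))\big)>1/4$. Thus $k<1+2N(R)\ln4\le4N(R)$.

**c** We have $\Gamma(R_i,1)=(m(R_i)+C_M)\eta(R_i)\le3C_M\eta(R_i)\to0$. So eventually $\tau_i=1$, and then $R_{i+1}=R_i\,\Gamma(R_i,1)/(\sqrt2\,\alpha)$. □

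**4.3 Corollary**

Assume in addition that $\eta(t)=L_Jt$ and $\rho\ge2R_0$, and let $0<\varepsilon<R_0$. For any modulus $m$, the error is at most $\varepsilon$ after

$$11\,N(R_0)+\big\lceil\log_2\big(1+2\log_2(R_0/\varepsilon)\big)\big\rceil$$

steps or fewer.

**Proof**

Here $\Gamma(R,\tau)=L_JR\,(\tau m(\tau R)+C_M\tau^3)$. For $\tau'=\min(1,2^{1/3}\tau)$ this gives $\Gamma(R/2,\tau')\le\Gamma(R,\tau)$. Therefore

$$N(R/2)\le\max\{1,2^{-2/3}N(R)\}.$$

Apply Theorem 4.2**b** to those radii $2^{-j}R_0$ for which $N(2^{-j}R_0)>1$. It follows that at most $4N(R_0)/(1-2^{-2/3})\le11N(R_0)$ steps have $\tau_i<1$.

In the remaining steps the ratio $\gamma_i=R_{i+1}/R_i=(m(R_i)+C_M)L_JR_i/(\sqrt2\,\alpha)$ satisfies $\gamma_i\le2^{-1/2}$ and $\gamma_{i+1}\le\gamma_i^2$. So $k$ of these steps multiply the error bound by at most $2^{-(2^k-1)/2}$. □

## §5 Lower bounds

Fix $\alpha,C_M,m,\eta$ and $R$. Let $\mathcal P$ be the class of pairs $(f,M)$ that satisfy (2.1) and (2.2) on $\Omega=B(0,3R)$, for some zero $x^*$ with $\|x^*\|\le R$.

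A *method* knows the class. It chooses points $z_1,\dots,z_T\in\Omega$ adaptively, possibly at random. Each *evaluation* returns $f$ and $M$ at the chosen point, with all derivatives that exist. The method ends with a result $z_{T+1}$. We may suppose that $z_{T+1}\in\Omega$, since projection on $\Omega$ does not increase the error. As $B(x^*,2R)\subset\Omega$, the process (3.3) with $x_0=0$, $R_0=R$ and $\rho=2R$ is such a method. It reaches the error $R/2$ with at most $8N(R)$ evaluations.

The proofs hide a chain of directions by a random rotation. This technique goes back to Nemirovski and Yudin [12]; we use it in the form with locally constant cutoffs of Carmon et al. [4]. The additional task here is to place the chain in $M$, while $f$ reveals nothing.

Replacing $f(x)$, $M(x)$ by $f(Rx)/R$, $M(Rx)$ rescales the arguments of the moduli and preserves $N$. So we take $R=1$ in the constructions. The letter $C$ denotes absolute constants. Fix an even function $\chi\in C^\infty(\mathbb R\to[0,1])$ with $\chi=1$ on $[-\frac14,\frac14]$ and $\chi=0$ outside $(-\frac12,\frac12)$.

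Let $q\ge2$ be even, let $\delta=q^{-1/2}$, and let $u_0,u_1,\dots,u_q$ be orthonormal. Define

$$x^*=\delta\sum_{j=1}^qu_j,\qquad w_j=\frac{\langle x,u_j\rangle}{\delta}\quad(1\le j\le q),\qquad w_0=1,$$

$$G(x)=\sum_{j=1}^qg_ju_j,\qquad g_j=\big(1-\chi(w_{j-1})\big)\tanh(1-w_j),\qquad \varrho(x)=\Big(\frac1q\sum_{j=1}^q(w_j-1)^2\Big)^{1/2}.$$

Thus $\varrho(x)$ is the length of the projection of $x-x^*$ on the span of $u_1,\dots,u_q$. We have $\|x^*\|=1$, $G(x^*)=0$, and $\varrho(x)\le\|x-x^*\|\le4$ on $\Omega$.

**5.1 Lemma**

**a** $\langle G(x),x^*-x\rangle\ge\delta\|G(x)\|^2$.

**b** If $\varrho(x)\ge\frac14$, then $\|G(x)\|\ge\frac15$.

**c** $\|G'(x)\|\le C/\delta$ and $\|G'(x)-G'(y)\|\le C\|x-y\|/\delta^2$.

**Proof**

Since $a\tanh a\ge\tanh^2a$ and $0\le1-\chi\le1$, we have $g_j(1-w_j)\ge g_j^2$. Summation gives **a**.

If $\varrho\ge\frac14$, there is a first index $j$ with $|w_j-1|\ge\frac14$. Then $w_{j-1}>\frac34$, so $|g_j|\ge\tanh\frac14>\frac15$. This is **b**.

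The matrix $\partial g/\partial w$ is bidiagonal, and its entries are bounded and Lipschitz in $w$ with absolute constants. The norm of a bidiagonal matrix is at most twice its largest entry in modulus, and $x\mapsto w$ has Lipschitz constant $1/\delta$. This gives **c**. □

**5.2 Theorem** (cost of halving the error)

There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. Let $q$ be even, with $2\le q\le c_0N(R)$ and $n\ge C_0\,q\ln q$. For every method that uses at most $q/2$ evaluations there is a problem in $\mathcal P$ on which its error exceeds $R/2$ with probability at least $3/4$. In this problem $f$ and $M$ are of class $C^\infty$, every $M(x)$ is nonsingular, and $\|J\|\le\eta(R)/2$ on $\Omega$.

**Proof**

We first choose a small absolute constant $c$ and then a large absolute constant $\Lambda\ge1$. Put $c_0=\Lambda^{-2}$. Then $\Lambda\tau(1)\le\delta<1$, so $\Gamma(1,\tau(1))=\alpha$. By monotonicity of the moduli, $\Gamma(1,\delta)\ge\Lambda\alpha$. Hence at least one of

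$$\text{(I)}\quad\delta\,m(\delta)\,\eta(1)\ge\tfrac12\Lambda\alpha,\qquad\qquad\text{(II)}\quad C_M\,\delta^2\eta(\delta)\ge\tfrac12\Lambda\alpha$$

holds. We construct a problem for each case and then show that it is hard.

Two facts are used in both cases. By concavity, each modulus $\omega\in\{m,\eta\}$ satisfies

$$\omega(a)\ge\min(1,a/a')\,\omega(a')\qquad(a\ge0,\ a'>0). \tag{1}$$

Further, $\chi(\varrho)$ and $\chi(2\varrho)$ are smooth functions of $x$, because they are constant for $\varrho\le\frac18$. Their first and second derivatives are bounded by $C$.

*The problem in case (I).* Put

$$\beta=\tfrac1{384},\qquad\Phi=c\,\eta(1),\qquad\kappa=c\,m(\delta),\qquad\nu=\kappa\beta\delta/104 .$$

With $t=\langle x,u_0\rangle$, $P=I-u_0u_0^T$ and $\hat G=G/\sqrt{1+\|G\|^2}$, define

$$p=\chi(2\varrho)\,t+\big(1-\chi(2\varrho)\big)\beta,$$

$$f(x)=\Phi\big[p\,u_0+\chi(\varrho)P(x-x^*)\big],\qquad M(x)=-\nu I+\kappa\,p\,\hat G\,u_0^T .$$

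Then $f(x^*)=0$. Since $\hat G\perp u_0$, the second term of $M$ is nilpotent and $M$ is nonsingular.

On $\Omega$ we have $|p|\le3$, and the first two derivatives of $f/\Phi$ are bounded by $C$. The field $\hat G$ is bounded by $1$ and has Lipschitz constant $C/\delta$. Therefore

$$\|J\|\le C\Phi,\qquad\|J(x)-J(y)\|\le C\Phi\min(1,\|x-y\|),$$

$$\|M\|\le4\kappa\le8cC_M,\qquad\|M(x)-M(y)\|\le C\kappa\min(1,\|x-y\|/\delta).$$

For small $c$, these bounds and (1) give (2.2) and $\|J\|\le\eta(1)/2$.

To verify (2.1), note that $Mf=-\nu f+\kappa\Phi p^2\hat G$. So

$$W:=-\Phi^{-1}\langle x-x^*,Mf\rangle=\nu\big[pt+\chi(\varrho)\|P(x-x^*)\|^2\big]+\kappa p^2\langle\hat G,x^*-x\rangle .$$

The last term is nonnegative by Lemma 5.1**a**, and $pt\ge-3\beta$ on $\Omega$. There are three zones.

- If $\varrho\le\frac18$, then $p=t$ and $\chi(\varrho)=1$, so $W\ge\nu\|x-x^*\|^2$.
- If $\frac18<\varrho<\frac14$, then $\chi(\varrho)=1$ and $\|P(x-x^*)\|\ge\varrho$, so $W\ge\nu(\frac1{64}-3\beta)\ge\beta\nu$.
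- If $\varrho\ge\frac14$, then $p=\beta$, and Lemma 5.1**a**,**b** gives $\langle\hat G,x^*-x\rangle\ge\delta/26$. So $W\ge-3\beta\nu+\kappa\beta^2\delta/26=\beta\nu$.

In all zones $W\ge\beta\nu\|x-x^*\|^2/16$. By (I),

$$\frac{\Phi\beta\nu}{16}=\frac{c^2\beta^2}{1664}\,\delta\,m(\delta)\,\eta(1)\ge\alpha$$

if $\Lambda$ is large enough. This proves (2.1).

*The problem in case (II).* Put $\lambda=c\,\delta\,\eta(\delta)$ and

$$f(x)=\lambda\big[\delta\,\chi(\varrho)(x-x^*)-G(x)\big],\qquad M(x)=-C_MI .$$

Again $f(x^*)=0$. Lemma 5.1**c** gives

$$\|J\|\le C\lambda/\delta,\qquad\|J(x)-J(y)\|\le C(\lambda/\delta)\min(1,\|x-y\|/\delta).$$

So for small $c$ we have (2.2) and $\|J\|\le\eta(1)/2$. By Lemma 5.1**a**,**b**,

$$-\langle x-x^*,Mf\rangle\ge C_M\lambda\delta\big[\chi(\varrho)\|x-x^*\|^2+\|G\|^2\big]\ge\frac{C_M\lambda\delta}{400}\,\|x-x^*\|^2 .$$

By (II) this implies (2.1) for large $\Lambda$.

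*Hiding the directions.* We may assume that $T=q/2$. Fix $u_0$ and draw $(u_1,\dots,u_q)$ uniformly from the orthonormal frames in $u_0^\perp$, independently of the random choices of the method.

Run the method with substitute answers. At the $i$-th evaluation, answer with the formulas above after replacing $\chi(\varrho)$ and $\chi(2\varrho)$ by $0$, and $G$ by $\sum_{j\le i}g_ju_j$. If the answers fit no problem in $\mathcal P$, the method may be continued arbitrarily in $\Omega$. The $i$-th answer involves only $u_1,\dots,u_i$. Thus $z_i$ depends only on $u_1,\dots,u_{i-1}$ and on the method's random choices.

Conditionally on these data, each $u_j$ with $j\ge i$ is uniformly distributed on the unit sphere of a subspace of dimension $n-i\ge n-q$. We use the spherical cap estimate [3, Lemma 2.2]: if $u$ is uniform on the unit sphere of $\mathbb R^d$, $\|a\|\le1$ and $0<\epsilon<1$, then

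$$\Pr\big(|\langle a,u\rangle|\ge\epsilon\big)\le2e^{-d\epsilon^2/2}.$$

Apply it with $\epsilon=\delta/12$, using $\|z_i\|\le3$. It follows that

$$|\langle z_i,u_j\rangle|<\delta/4\qquad\text{for all }1\le i\le T+1,\ i\le j\le q \tag{2}$$

fails with probability at most $2q^2\exp\big(-(n-q)/(288q)\big)$. This is at most $1/4$ if $C_0$ is large enough.

Suppose that (2) holds. Near $z_i$ we then have $|w_j|<\frac14$ for $j\ge i$, and so $g_j=0$ for $j>i$. There are at least $q/2$ indices $j\ge i$, so that $\varrho^2\ge\frac12\cdot\frac9{16}>\frac14$ and both cutoffs vanish near $z_i$. The substitute answers are therefore the true ones, including all derivatives. By induction the true run coincides with the substitute run, and

$$\|z_{T+1}-x^*\|\ge\varrho(z_{T+1})>\tfrac12 .$$

This happens with probability at least $3/4$ on average over the frames, and hence for at least one frame. □

The bound on $\|J\|$ in Theorem 5.2 shows that the hard problems also respect the constant $C_J$ of Property 2.5. So each term in that formula is necessary in high dimension.

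It remains to consider the term $\log\log(R/\varepsilon)$. Lower bounds of this form are familiar for convex minimization (cf. [2], [12]). We include a short proof for the present class.

**5.3 Lemma**

Let $\eta(t)=L_Jt$ with $C_ML_JR\ge\alpha$, and let $n\ge1$. There is an absolute constant $\epsilon_0\in(0,1)$ such that every method with $T$ evaluations has, on some problem in $\mathcal P$, an error of at least $\epsilon_0^{4^{T+1}}R$ with probability at least $3/4$.

**Proof**

Let $\epsilon_0\le\frac1{16}$ and $\epsilon_{j+1}=\epsilon_j^4$. Let $\xi_0,\dots,\xi_T$ be independent and uniform on $[0,1]$. Put $p_0=0$, $p_{j+1}=p_j+\epsilon_j^3\xi_j$ and

$$k(t)=\sum_{j=0}^T\epsilon_j^3\,\xi_j\,\chi\Big(\frac{t-p_j}{\epsilon_j}\Big),\qquad f(x)=\frac{2\alpha}{C_M}\big(x-k(\langle x,u_0\rangle)u_0\big),\qquad M=-C_MI .$$

For $j\ge i$ we have $|p_j-p_i|\le2\epsilon_i^3\le\epsilon_i/4$. Hence $k(p_{T+1})=p_{T+1}$, and $x^*=p_{T+1}u_0$ is a zero of $f$. For small $\epsilon_0$ we have $|k'|\le\frac12$ and $|k''|\le\frac12$. Then (2.1) holds, and $J$ has Lipschitz constant at most $\alpha/C_M\le L_J$. So the problem is in $\mathcal P$.

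As before, use substitute answers, this time keeping only the terms $j<i$ of $k$ at the $i$-th evaluation. Then $t_i=\langle z_i,u_0\rangle$ depends only on $\xi_0,\dots,\xi_{i-2}$ and on the method's random choices. Given these, $p_i$ is uniform on an interval of length $\epsilon_{i-1}^3$. So $|t_i-p_i|<\epsilon_i$ has probability at most $2\epsilon_{i-1}$. With probability at least $1-4\epsilon_0\ge\frac34$ we therefore have $|t_i-p_i|\ge\epsilon_i$ for all $i\le T+1$.

The omitted terms $j\ge i$ are supported in $|t-p_i|\le3\epsilon_i/4$. So in this event all substitute answers are true, and the error is at least $\epsilon_{T+1}=\epsilon_0^{4^{T+1}}$. Averaging over the $\xi_j$ yields a single problem. □

**5.4 Corollary**

Let $\eta(t)=L_Jt$ with $C_ML_JR\ge\alpha$, let $m$ be any modulus as in §2, and let $n\ge C_0N(R)\ln N(R)$. Let $\varepsilon/R$ be below a suitable absolute constant. Consider the least number of evaluations with which a method reaches an error of at most $\varepsilon$, with probability at least $1/2$, on every problem in $\mathcal P$. This number lies between two absolute multiples of

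$$N(R)+\log\log(R/\varepsilon).$$

The upper bound is attained by the deterministic process (3.3).

**Proof**

The upper bound is Corollary 4.3. Lemma 5.3 gives a lower bound proportional to $\log\log(R/\varepsilon)$, which suffices if $c_0N(R)<2$. Otherwise Theorem 5.2, with the largest even $q\le c_0N(R)$, also gives the lower bound $c_0N(R)/4$. The larger of the two bounds is at least half their sum. □

## Conclusion

Under the dissipativity condition (2.1), a corrected mixed Euler method converges from every interior point of the ball on which the condition holds. The product $C_JL_M$ that limits the theorem of Kramer and Mattheij plays no role in this, and a bounded preconditioner suffices. When the ball has at least twice the radius of the initial error bound $R$, halving that bound costs at most $4N(R)$ linearly implicit steps. In high dimension this is optimal up to an absolute factor, for all concave moduli of continuity of $M$ and $J$. The stepsize control requires bounds for the problem constants, and the optimal cost in low dimension is not determined here.
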